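# Extreme Demand Trajectories in Flexible Commitments Contracts: A Threshold Rounding Approach

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Ben-Tal, Golany, Nemirovski, and Vial that the min-max retailer-supplier flexible commitment (RSFC) problem with box uncertainty keeps its optimal value when demand is restricted to the $2^T$ extreme trajectories. The proof rounds the demands of all periods at one common threshold, applies an extreme-trajectory policy to the result, and averages over the threshold. It needs no induction, value function, or product of weights. It applies to multiperiod linear problems with continuous decisions, fixed coefficients, and right-hand sides affine in a box-constrained demand. The same argument proves the general lemma of those authors, on convex costs and products of polytopes.

*Key words:* robust optimization; flexible commitment contracts; min-max criterion; nonanticipativity; threshold rounding

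## 1. Introduction

Multiperiod planning under a worst-case criterion calls for a decision after every possible history of the uncertain data. When each period's demand ranges over an interval, there is a continuum of histories. Exact computation rests on a reduction: for linear models with fixed coefficients and uncertain right-hand sides, only the endpoints of the intervals matter. Ben-Tal et al. (2005, Proposition 1) proved this for the RSFC problem and used it to compute the exact benchmark for their affine ordering rules.

With a single round of observation the reduction is immediate. One writes the demand as an average of extreme demands and takes the same average of the corresponding decisions. With several rounds there is an obstacle. The weights in the average may depend on future demands, and the averaged decision may then use information that is not yet available.

The purpose of this paper is to show that the obstacle does not arise if the average is taken over a rounding threshold. Rounding a past demand requires no knowledge of future ones, so every policy being averaged is already nonanticipative. The theorem follows in a few lines.

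The theorem is not new, and neither is averaging extreme-trajectory decisions or threshold rounding itself. The contribution is to combine the last two so that the main verification in the usual averaging proof disappears. The finite problem still has size exponential in $T$.

Section 2 reviews earlier proofs and states the model. Section 3 contains the complete proof. In §4 we compare it with its predecessors and describe the policy it produces. Section 5 discusses other uncertainty sets, §6 concludes, and the appendix treats convex problems over products of polytopes.

## 2. The Min-Max RSFC Problem

### 2.1. Literature Review

Earlier proofs follow two lines. The first is backward induction. Ben-Tal et al. (2005, Lemma 2) show that the Bellman functions are convex, so that each maximization over a demand can be confined to extreme points. The corresponding reduction for quantified linear programs comes from eliminating quantifiers one at a time (see Subramani 2007).

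The second line interpolates a policy given on the tree of extreme scenarios. For this approach see Scokaert and Mayne (1998) in min-max control and Ben-Tal et al. (2009, §14.2) in robust optimization. In its standard form, each scenario is weighted by a product of per-period weights. This is the simplest earlier argument we know and the closest to ours, and we write it out in §4.1. Thomä et al. (2023, Lemma 2) use a related interpolation on a special class of simplices.

Averaging a function on the vertices of a cube over a common threshold gives its Lovász extension (Lovász 1983), which is affine on the simplices of the triangulation of Kuhn (1960). Iancu et al. (2013) brought these tools into dynamic robust optimization, where they describe concave envelopes of supermodular functions and lead to conditions for the optimality of affine rules. We apply the extension to the policy, with no supermodularity assumption. We are not aware of an earlier proof of the reduction along these lines.

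### 2.2. Model Formulation

The demand trajectory $d=(d_1,\dots,d_T)$ lies in the box

$$
\mathcal U=\prod_{t=1}^T[d_t^{\min},d_t^{\max}],\qquad d_t^{\min}<d_t^{\max},
$$

whose set of extreme points is $\mathcal U_{\rm ext}=\prod_t\{d_t^{\min},d_t^{\max}\}$. The retailer chooses commitments $w_t\ge0$ and orders $q_t$, which determine inventories $x_{t+1}$. Auxiliary variables $y_t,u_t,z_t$ bound the inventory cost and the two contract penalties. With $x_1$ and $w_0$ given, the RSFC problem is to minimize $E$ subject to the following, for every demand trajectory and every $t$:

$$
\begin{aligned}
&E\ge\sum_{\tau=1}^T(c_\tau q_\tau+y_\tau+u_\tau+z_\tau),\qquad x_{t+1}=x_t+q_t-d_t,\\
&L_t\le q_t\le U_t,\qquad \widehat L_t\le\sum_{\tau\le t}q_\tau\le\widehat U_t,\\
&y_t\ge\bar h_tx_{t+1},\qquad y_t\ge-p_tx_{t+1},\\
&u_t\ge\alpha_t^+(q_t-w_t),\qquad u_t\ge\alpha_t^-(w_t-q_t),\\
&z_t\ge\beta_t^+(w_t-w_{t-1}),\qquad z_t\ge\beta_t^-(w_{t-1}-w_t).
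\end{aligned}\tag{1}
$$

Here $w_t,z_t$ are constants, $q_t,u_t,y_t$ are arbitrary functions of $d_1,\dots,d_{t-1}$, and $x_{t+1}$ is a function of $d_1,\dots,d_t$.

Only the general shape of (1) matters. Collect all decisions other than $E$ in a vector $S(d)\in\mathbb R^n$, and let $I_j\subseteq\{1,\dots,T\}$ list the demands that decision $j$ may use. For $\mathcal V\subseteq\mathcal U$, call $S:\mathcal V\to\mathbb R^n$ *nonanticipative* if $S_j(d)=S_j(d')$ whenever $d,d'\in\mathcal V$ agree in the coordinates $I_j$. Decisions with $I_j=\varnothing$ are called *nonadjustable*. Writing each equation as two inequalities and omitting infinite bounds puts (1) in the form

$$
P(\mathcal V):\quad
\inf_{E,\ S\ \text{nonanticipative}}\bigl\{E:\ E\ge g^\top S(d),\ \ AS(d)\ge Bd+b\quad\forall d\in\mathcal V\bigr\},\tag{2}
$$

with fixed $A,B,b,g$. The problems $(P)$ and $(P_+)$ of Ben-Tal et al. (2005) are $P(\mathcal U)$ and $P(\mathcal U_{\rm ext})$. Their appendix lets the inventory cost variable of period $t$ depend on $d_t$ as well. This changes only the sets $I_j$, so both versions are covered below.

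## 3. Reduction to Extreme Trajectories by Threshold Rounding

**Proposition 1.** *For any $A,B,b,g$ and any sets $I_j$, problems $P(\mathcal U)$ and $P(\mathcal U_{\rm ext})$ have the same feasible values of $E$ and of the nonadjustable decisions. In particular, their optimal values, finite or infinite, coincide.*

**Proof.** A feasible solution on $\mathcal U$ restricts to a feasible solution on $\mathcal U_{\rm ext}$. Conversely, let $(S,E)$ be feasible on $\mathcal U_{\rm ext}$. For $d\in\mathcal U$ and a threshold $\theta\in[0,1)$, round $d$ to $r(d,\theta)\in\mathcal U_{\rm ext}$ by

$$
r_t(d_t,\theta)=\begin{cases}d_t^{\max}&\text{if }\theta<\lambda_t,\\ d_t^{\min}&\text{otherwise,}\end{cases}
\qquad \lambda_t=\frac{d_t-d_t^{\min}}{d_t^{\max}-d_t^{\min}}.
$$

Then $\int_0^1r(d,\theta)\,\mathrm d\theta=d$. Define

$$
\bar S(d)=\int_0^1S\bigl(r(d,\theta)\bigr)\,\mathrm d\theta,\tag{3}
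$$

the integral of a step function.

If $d$ and $d'$ agree on $I_j$, so do their roundings. Hence $\bar S_j(d)$ and $\bar S_j(d')$ have the same integrand, and $\bar S$ is nonanticipative. Nonadjustable decisions are unchanged by (3). Finally, for every $\theta$,

$$
E\ge g^\top S(r(d,\theta)),\qquad AS(r(d,\theta))\ge B\,r(d,\theta)+b.
$$

Integrating gives $E\ge g^\top\bar S(d)$ and $A\bar S(d)\ge Bd+b$. Thus $(\bar S,E)$ is feasible on $\mathcal U$. □

Applied to (1), this is Proposition 1 of Ben-Tal et al. (2005). It also shows that the two problems have the same optimal commitments.

## 4. Analysis of the Rounding Rule

### 4.1. Comparison with Earlier Proofs

The original proof rewrites (1) in state-space form, adds an artificial bound on the decisions, and passes to Bellman's equations. It then carries convexity and polyhedrality through an induction, using a result on parametric optimization. A streamlined induction can drop the bound and the polyhedrality. It must still convert policies into nested minimizations and maximizations and show that each stage preserves convexity. None of these steps occurs in §3. The nesting also presumes that information accumulates over time, whereas our sets $I_j$ are arbitrary.

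The standard interpolation proof sets

$$
\widehat S(d)=\sum_{v\in\mathcal U_{\rm ext}}\Bigl(\prod_{t=1}^T\pi_t(v_t,d_t)\Bigr)S(v),
$$

where $\pi_t(v_t,d_t)$ is $\lambda_t$ if $v_t=d_t^{\max}$ and $1-\lambda_t$ otherwise. Each weight involves every demand, future ones included. One therefore needs the marginalization identity

$$
\sum_{v:\ v_t=a_t\ \forall t\in I}\ \prod_{t=1}^T\pi_t(v_t,d_t)=\prod_{t\in I}\pi_t(a_t,d_t),\tag{4}
$$

where $I\subseteq\{1,\dots,T\}$ and each $a_t$ is an endpoint. It is used for $I=\varnothing$ to normalize the weights, for singletons to recover $d$, and for $I=I_j$ to cancel the unobserved demands. Equivalently, one rounds the periods independently at random and uses the marginals of a product measure.

That proof is already short, but its product structure is unnecessary. In (3) the averaging measure does not depend on $d$, and unobserved demands never enter the integrand of a decision. Identity (4) is not needed, and the only calculation left is $\lambda_td_t^{\max}+(1-\lambda_t)d_t^{\min}=d_t$.

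### 4.2. The Form of the Resulting Policy

The policy is simpler too. At an interior point, $\widehat S$ gives positive weight to all $2^T$ extreme trajectories.

**Corollary 1.** *If $P(\mathcal U)$ has a finite optimal value, then it has a continuous, piecewise affine optimal policy. At each $d$, this policy is a convex combination of the decisions of an optimal solution of $P(\mathcal U_{\rm ext})$ on at most $T+1$ trajectories.*

**Proof.** Problem $P(\mathcal U_{\rm ext})$ is a finite linear program with a finite value, so it has an optimal policy $S$. By the proof of Proposition 1, $\bar S$ is optimal for $P(\mathcal U)$. Sort the $\lambda_t$ as $\lambda_{(1)}\ge\dots\ge\lambda_{(T)}$, and put $\lambda_{(0)}=1$ and $\lambda_{(T+1)}=0$. Let $v^k$ be the extreme trajectory that is high in exactly the first $k$ periods of this ordering. Since $r(d,\theta)=v^k$ for $\lambda_{(k+1)}\le\theta<\lambda_{(k)}$,

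$$
\bar S(d)=\sum_{k=0}^T\bigl(\lambda_{(k)}-\lambda_{(k+1)}\bigr)S(v^k).
$$

This is affine on the closed simplex where a given ordering holds. Finitely many such simplices cover $\mathcal U$, so $\bar S$ is continuous. □

**Numerical Example.** Let $T=3$, let every interval be $[70,130]$, and let $d=(100,118,82)$, so that $\lambda=(0.5,0.8,0.2)$. The roundings are as follows.

| Threshold | Rounded trajectory | Weight |
|---|---|---|
| $[0,0.2)$ | $(130,130,130)$ | 0.2 |
| $[0.2,0.5)$ | $(130,130,70)$ | 0.3 |
| $[0.5,0.8)$ | $(70,130,70)$ | 0.3 |
| $[0.8,1)$ | $(70,70,70)$ | 0.2 |

The third order is $0.5\,q_3(130,130)+0.3\,q_3(70,130)+0.2\,q_3(70,70)$. The unobserved demand $d_3$ fixes only the boundary between the first two rows, in which the order is the same.

## 5. Extensions and Limitations

First, the proof uses the box only to ensure that rounded trajectories are admissible. Let $\mathcal V\subseteq\mathcal U$ be defined by any collection of inequalities $\lambda_s\le\lambda_t$, as when demand is known to be nondecreasing within a common interval. Rounding at a common threshold preserves these inequalities. The same proof therefore shows that $P(\mathcal V)$ and $P(\mathcal V\cap\mathcal U_{\rm ext})$ have equal values. Independent rounding does not preserve them.

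Second, the reduction fails for general polytopes of trajectories. Take the triangle with vertices $(0,0)$, $(1,1)$, $(2,0)$, and choose $q(d_1)$ to minimize the worst case of $|q(d_1)-d_2|$. On the vertices $d_1$ reveals $d_2$, and the value is $0$. On the triangle, $d_1=1$ allows any $d_2\in[0,1]$, and the value is $1/2$.

Third, linearity can be relaxed to joint convexity, and the intervals can be replaced by polytopes. The appendix gives the details.

## 6. Summary

A policy for the extreme demand trajectories extends to the whole box by rounding and averaging. It remains nonanticipative because rounding acts on each period separately. It remains feasible, with the same cost bound, because the roundings average to the true demand. These two observations prove the reduction for the RSFC problem.

## Appendix

Let $F_t\subseteq\mathbb R^{n_t}$ be nonempty and let $D_t=\operatorname{conv}F_t$. Let $K$ be any convex set of triples $(d,s,E)$. With nonanticipativity defined as in §2.2, consider

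$$
Q(\mathcal V):\quad\inf_{E,\ S\ \text{nonanticipative}}\{E:\ (d,S(d),E)\in K\quad\forall d\in\mathcal V\}.
$$

**Proposition 2.** *Problems $Q(\prod_tD_t)$ and $Q(\prod_tF_t)$ have the same feasible values of $E$, and hence the same optimal value.*

**Proof.** Restriction gives one direction. For the other, let $(S,E)$ be feasible on $\prod_tF_t$. For each $t$ and each $a\in D_t$, fix a finite convex combination $a=\sum_i\mu_iv_i$ with $v_i\in F_t$. Cut $[0,1)$ into consecutive half-open intervals of lengths $\mu_i$, and set $r_t(a,\theta)=v_i$ on the $i$th interval. Put $r(d,\theta)=(r_t(d_t,\theta))_t$ and define $\bar S$ by (3). As before, trajectories that agree on $I_j$ give the same integrand for $\bar S_j$, so $\bar S$ is nonanticipative. Moreover,

$$
(d,\bar S(d),E)=\int_0^1\bigl(r(d,\theta),\,S(r(d,\theta)),\,E\bigr)\,\mathrm d\theta.
$$

The right-hand side is a finite convex combination of points of $K$, so it lies in $K$. □

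Lemma 2 of Ben-Tal et al. (2005) is the following special case. Each $D_t$ is a polytope with vertex set $F_t$, and their initial singleton $D_0$ can be omitted. The vector $s$ consists of blocks $s_1,\dots,s_{T+1}$, with $s_t$ depending on $d_1,\dots,d_{t-1}$. The set $K$ is given by

$$
\begin{gathered}
E\ge\sum_{t=1}^{T+1}f_t(s_t),\qquad A_1s_1\ge b_1,\qquad \|s_t\|_\infty\le R\quad(1\le t\le T+1),\\
A_{t+1}s_{t+1}\ge B_{t+1}d_t+C_{t+1}s_t+b_{t+1}\quad(1\le t\le T),
\end{gathered}
$$

where the $f_t$ are convex with values in $\mathbb R\cup\{+\infty\}$. This set is convex, so the lemma follows. Its assumptions of polyhedral domains, lower semicontinuity, and bounded decisions are not used.
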